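# Separation and Duality beyond Polyhedral Convexity: Sharp Dimension Thresholds under Generic Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation theorem of Ng and Song, and the normal cone and duality rules of Cuong, Mordukhovich, Nam and Sandine, pair a convex set $\Omega$ in a locally convex topological vector (LCTV) space with a set given by finitely many linear inequalities. We determine how far finiteness can be relaxed, in terms of dimension, when the inequalities are generically rotated. Let $Q\subset\mathbb R^n$, $n\ge3$, be a convex body given by inequalities whose normals form a compact set $K$, and let $A$ be a continuous linear mapping into $\mathbb R^n$. If $K$ has packing dimension less than $1/(n-2)$, then for each $\Omega$ these results hold for $A^{-1}(UQ+b)$, for almost every rotation $U$ and all translations $b$. At dimension $1/(n-2)$ there is a body for which they fail for every $U$ and a suitable $b$. More precisely, when $A(\Omega)$ has dimension $k$, the threshold equals $1/k$ for $1\le k\le n-2$ and equals $1$ for $k=n-1$. The positive results apply to certain strictly convex bodies.

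## 1. Introduction

Calculus rules for two convex sets usually require that their relative interiors meet. Polyhedra are an exception. Rockafellar [14, Theorem 20.2] showed that if one of the sets is a polyhedron, then only the relative interior of the other matters for separation. The resulting calculus therefore survives when the other set merely touches the polyhedron.

Ng and Song [12] carried this theorem to LCTV spaces by means of the *quasi-relative interior* of Borwein and Lewis [1]. Cuong, Mordukhovich, Nam and Sandine [4] deduced from it calculus and duality rules under the condition $P\cap\operatorname{qri}(\Omega)\ne\emptyset$, where $P$ is a polyhedron. There is little room for improvement if the sets may be in any position. The separation theorem fails for generalized polyhedra [9], and closely related properties characterize polyhedral cones [7, 11]. Generic translations, on the other hand, remove touching and with it the role of polyhedrality. This leads to the following question: *How many inequalities can be allowed if the constraint set is rotated generically but translated arbitrarily?*

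We answer it for sets $P=A^{-1}(UQ+b)$, where $A$ is a continuous linear mapping into $\mathbb R^n$, $Q$ is a convex body, and $U$ is a rotation. Some restriction on $Q$ is needed, since rotating a Euclidean ball achieves nothing. Let the normals of the inequalities defining $Q$ form a compact set of packing dimension $s$, and let $k=\dim A(\Omega)$.

For $1\le k\le n-2$ we prove that the rotations for which the calculus fails at some $b$ have Hausdorff codimension at least $1-ks$. This bound is attained for every $s\in[0,1/k]$, and for $s=1/k$ we construct a body for which *all* rotations fail. If $2\le k\le n-2$, such a body can also be given by a set of normals of Hausdorff dimension zero. The case $k=n-1$ is different: almost every rotation is admissible as soon as the normals form a set of zero length.

The closest earlier results known to us are those of Ewald, Larman and Rogers [5] and Zalgaller; see [15, Section 2.3]. They show that, for any convex body and almost every subspace, the supporting flats parallel to that subspace touch the body at single points. The calculus requires in addition that these flats contain no tangent direction, which never happens for a smooth body. Genericity results for conic programs [13] perturb the right-hand side as well, and those of Borwein and Moors [2] concern a single cone. To our knowledge, the thresholds obtained here are new.

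Section 2 collects the definitions and known results that we use. Section 3 relates the validity of the calculus to a tangency condition. Section 4 proves a theorem on faces of convex hulls, which is needed for $k=n-1$. The positive results are given in Section 5, and the examples showing their sharpness in Section 6.

## 2. Preliminaries

Let $X$ be a real Hausdorff LCTV space with dual $X^*$. For a convex set $\Omega\subset X$, we write $N(x;\Omega)$ for the normal cone, $T(x;\Omega):=\overline{\operatorname{cone}(\Omega-x)}$ for the tangent cone, and $\sigma_\Omega$ for the support function. The *quasi-relative interior* $\operatorname{qri}(\Omega)$ consists of those $x\in\Omega$ for which $T(x;\Omega)$ is a subspace. If $\operatorname{qri}(\Omega)\ne\emptyset$ and $A\colon X\to\mathbb R^n$ is linear and continuous, then by [1]
$$A(\operatorname{qri}(\Omega))=\operatorname{ri}(A(\Omega)).\tag{2.1}$$

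**Definition 2.1.** A pair $(P,\Omega)$ of convex subsets of $X$ *obeys the polyhedral calculus* if the following statements hold.

**(S)** If $P$ and $\operatorname{qri}(\Omega)$ are nonempty and disjoint, then $P$ and $\Omega$ are separated by a closed hyperplane that does not contain $\Omega$.

**(N)** If $P\cap\operatorname{qri}(\Omega)\ne\emptyset$, then $N(x;P\cap\Omega)=N(x;P)+N(x;\Omega)$ for all $x\in P\cap\Omega$.

**(D)** If $P\cap\operatorname{qri}(\Omega)\ne\emptyset$, then every convex function $f\colon X\to(-\infty,\infty]$ with domain $\Omega$ and finite infimum over $P$ satisfies
$$\inf_{x\in P}f(x)=\max_{x^*\in X^*}\{-\sigma_P(-x^*)-f^*(x^*)\}.$$

Note that (D) implies (N). Indeed, given $x^*\in N(x;P\cap\Omega)$, apply (D) to the function equal to $-x^*$ on $\Omega$. This gives $x^*=x_1^*+x_2^*$ with $\sigma_P(x_1^*)+\sigma_\Omega(x_2^*)=\langle x^*,x\rangle$, so both summands are normals at $x$.

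**Theorem 2.2** ([12, Theorem 3.1] and [4, Theorems 3.5, 4.1 and 6.3]). *If $P$ is a convex polyhedron in $X$, then $(P,\Omega)$ obeys the polyhedral calculus for every convex set $\Omega$.*

Throughout, $n\ge2$. A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. We say that a set $Q$ with nonempty interior is *described by* a compact set $K\subset\mathbb R^n\setminus\{0\}$ if
$$Q=\{y\in\mathbb R^n\mid\langle a,y\rangle\le\beta(a)\ \text{ for all }a\in K\}$$
for a continuous function $\beta$. For a body, continuity is no restriction, since $\beta$ can be replaced by $\sigma_Q$. Let $K(y)$ be the set of $a\in K$ whose inequality is active at $y$. Interior points satisfy all the inequalities strictly. Hence the subdifferential formula for a maximum gives, at each boundary point $y$,
$$N(y;Q)=\operatorname{cone}(\operatorname{co}K(y)),\qquad T(y;Q)=\{v\mid\langle a,v\rangle\le0\ \text{ for all }a\in K(y)\}.\tag{2.2}$$

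By a *rotation* we mean an element of the orthogonal group $O(n)$, which carries its Haar probability measure and has dimension $\nu:=n(n-1)/2$. The orthogonal projection onto a subspace $L$ is denoted by $\pi_L$.

We write $\mathcal H^\alpha$ for Hausdorff measure, and $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension; see [6, 10]. We have $\dim_H\le\dim_P$, and $\dim_P$ is at most the upper box dimension. Neither dimension increases under Lipschitz mappings, and $\dim_P$ is subadditive on products. We also use the *slicing inequality* [10, Theorem 7.7]: if $\Phi\colon Y\to Z$ is a smooth mapping of manifolds and $\mathcal H^\alpha(E\cap\Phi^{-1}(z))>0$ for all $z$ in a nonempty open set, then $\mathcal H^{\alpha+\dim Z}(E)>0$.

Finally, nonempty compact convex sets $C_1,\dots,C_m\subset\mathbb R^{m+1}$, $m\ge1$, have a *mixed area measure* $S(C_1,\dots,C_m;\cdot)$; see [15, Sections 4.2 and 5.1]. It is a finite nonnegative Borel measure on the unit sphere $\mathbb S^m$. It is symmetric in the sets, translation invariant, and linear in each set under nonnegative Minkowski combinations. Its total mass is monotone under inclusion. Put $S(C;\cdot):=S(C,\dots,C;\cdot)$. If each element of a Borel set $W\subset\mathbb S^m$ exposes a single point of $C$, then
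$$S(C;W)=\mathcal H^m\big(\{z\in C\mid z\text{ is exposed by some }\omega\in W\}\big).\tag{2.3}$$
When $C$ has empty interior, both sides of (2.3) vanish.

## 3. Polyhedral Calculus and Tangential Subspaces

The following notions describe the obstruction to the calculus.

**Definition 3.1.** Let $Q\subset\mathbb R^n$ be closed and convex with nonempty interior. A subspace $L$ is *tangential* to $Q$ if for some $y\in Q$ we have
$$(y+L)\cap\operatorname{int}(Q)=\emptyset\quad\text{and}\quad L\cap T(y;Q)\ne\{0\}.$$
If in addition $(y+L)\cap Q=\{y\}$, we say that $L$ *grazes* $Q$ at $y$.

Both notions are preserved by affine changes of coordinates. By convexity, grazing at $y$ depends only on the part of $Q$ near $y$.

**Proposition 3.2.** *Let $Q$ be a convex body, let $A\colon X\to\mathbb R^n$ be linear and continuous, and let $\Omega\subset X$ be nonempty and convex. If the subspace $L$ parallel to $H:=\operatorname{aff}(A(\Omega))$ is not tangential to $Q$, then $(A^{-1}(Q),\Omega)$ obeys the polyhedral calculus.*

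**Proof.** Put $P:=A^{-1}(Q)$. We may assume that $P$ and $\operatorname{qri}(\Omega)$ are nonempty, and it suffices to verify (S) and (D).

Suppose first that $H\cap\operatorname{int}(Q)=\emptyset$. We claim that some polyhedron $Q'\supset Q$ satisfies $H\cap Q'=H\cap Q$. If $H\cap Q=\emptyset$, a half-space will do, because $Q$ is compact. If $y\in H\cap Q$, then $L\cap T(y;Q)=\{0\}$. Thus every unit vector $v\in L$ satisfies $\langle a,v\rangle>0$ for some $a\in N(y;Q)$, and finitely many such $a$ suffice by compactness. The corresponding supporting half-spaces define $Q'$ with $H\cap Q'=\{y\}$.

The polyhedron $P':=A^{-1}(Q')$ contains $P$, and $P'\cap\Omega=P\cap\Omega$. Theorem 2.2 applies to $(P',\Omega)$. Property (S) passes to $P$ at once, while (D) passes to $P$ by $\sigma_P\le\sigma_{P'}$ and weak duality.

Suppose now that $H$ meets $\operatorname{int}(Q)$. If $P\cap\operatorname{qri}(\Omega)=\emptyset$, then $Q\cap\operatorname{ri}(A(\Omega))=\emptyset$ by (2.1), so a hyperplane separates $Q$ and $A(\Omega)$. It misses $\operatorname{int}(Q)$ and therefore cannot contain $A(\Omega)$. Its preimage gives (S).

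If $\hat x\in P\cap\operatorname{qri}(\Omega)$, a short step from $A\hat x$ toward a point of $H\cap\operatorname{int}(Q)$ lands in $A(\Omega)\cap\operatorname{int}(Q)$. Hence $\Omega$ meets $\operatorname{int}(P)$, and (D) is the classical Fenchel–Rockafellar theorem [16, Theorem 2.8.7]. $\square$

Grazing, in contrast, destroys all three properties.

**Proposition 3.3.** *Suppose that $L$ grazes a convex body $Q$. Let $A\colon X\to\mathbb R^n$ be linear, continuous and onto, and let $\Omega:=A^{-1}(B_L)$, where $B_L$ is the closed unit ball of $L$. Then each of* (S), (N), (D) *fails for $(A^{-1}(Q+b),\Omega)$ with a suitable $b\in\mathbb R^n$.*

**Proof.** We have $\operatorname{qri}(\Omega)=A^{-1}(\operatorname{ri}(B_L))$, and a functional bounded on one side on either set factors through $A$. We may thus assume that $A$ is the identity. Let $y$ be the grazing point, and let $v\in L\cap T(y;Q)$ be a unit vector.

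For $b=-y$, the intersection of the two sets is $\{0\}\subset\operatorname{ri}(B_L)$, so its normal cone contains $v$. Every element $u$ of $N(y;Q)+L^\perp$ satisfies $\langle u,v\rangle\le0$. Hence (N) fails, and so does (D).

For $b=-y-v$, we have $(Q+b)\cap L=\{-v\}$, so $Q+b$ misses $\operatorname{ri}(B_L)$. Suppose that $\langle u,\cdot\rangle\le\alpha$ on $Q+b$ and $\langle u,\cdot\rangle\ge\alpha$ on $B_L$. Then $u\in N(y;Q)$ and $\alpha=-\langle u,v\rangle\ge0$. The symmetry of $B_L$ forces $\langle u,\cdot\rangle=\alpha=0$ on $B_L$. Hence (S) fails. $\square$

## 4. Faces of Convex Hulls of Sets with Zero Length

The next theorem handles the case of hyperplanes. For related results on the distribution of surface measure over the faces of an arbitrary convex body, see Larman [8] and Caravenna and Daneri [3].

**Theorem 4.1 (convex hulls of sets with zero length).** *Let $K\subset\mathbb R^n$ be compact with $\mathcal H^1(K)=0$, and suppose that $C:=\operatorname{co}K$ is a convex body. Then the union of the exposed faces of $C$ of dimension at most $n-2$ is $\mathcal H^{n-1}$-null.*

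**Proof.** Faces of dimension zero lie in $K$. Fix $1\le j\le n-2$ and put $m:=n-1-j\ge1$. Write $\mathbb R^n=\mathbb R^j\times\mathbb R^{m+1}$, let $p$ be the first projection, and let $C_x:=\{z\mid(x,z)\in C\}$. Let $B$ be the closed unit ball of $\mathbb R^j$. Let $v_0,\dots,v_j$ be the vertices of a regular simplex in $\mathbb R^j$ with center $0$ and inradius $2$, and put
$$K_i:=K\cap p^{-1}\big(v_i+\tfrac14B\big).$$
We use two elementary observations.

(i) If a convex set $F$ meets every $K_i$, then $p(F)\supset B$.

(ii) If $Z\subset\bigcup_iK_i$ and $0\in p(\operatorname{co}Z)$, then $Z$ meets every $K_i$.

Each $j$-dimensional exposed face contains $j+1$ affinely independent points of $K$. It therefore meets every $K_i$ after a suitable affine change of coordinates with rational coefficients. There are countably many such changes. Thus it suffices to show that $\bigcup\mathcal F$ is null, where $\mathcal F$ is the family of $j$-dimensional exposed faces meeting every $K_i$. We assume $\mathcal F\ne\emptyset$.

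*Step 1: Parametrization of the faces.* By (i), the mapping $p$ is injective on each $F\in\mathcal F$, and $F$ is exposed by a vector $(\xi,\omega)$ with $\omega\in\mathbb S^m$. For $x\in p(F)$, the vector $\omega$ exposes a single point of $C_x$, namely the point of $F$ over $x$. Consequently,
$$\langle\xi,x\rangle=\sigma_{C_0}(\omega)-\sigma_{C_x}(\omega)\quad\text{for }x\in B,\tag{4.1}$$
so $\omega$ determines $\xi$ and $F=:F(\omega)$. Let $W$ be the set of all these $\omega$.

Formula (4.1) holds for an exposed face of any dimension that meets every $K_i$. Hence the vectors $\omega$ arising from all such faces form a closed set. Its Borel subset on which $\omega$ exposes a single point of $C_0$ is $W$. Likewise, $\{\omega\in W\mid F(\omega)\cap E\ne\emptyset\}$ is closed in $W$ for each closed set $E$.

*Step 2: Sections that depend affinely on $x$.* For a nonempty compact set $E\subset K_0$, put
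$$C^E:=\operatorname{co}(E\cup K_1\cup\dots\cup K_j).$$
Let $\Delta^E$ be the intersection of all simplices $\operatorname{co}\{p(a_0),\dots,p(a_j)\}$ with $a_0\in E$ and $a_i\in K_i$ for $i\ge1$. This convex set contains $B$. We claim that
$$C^E_{(1-t)x+tx'}=(1-t)C^E_x+tC^E_{x'}\quad\text{for }x,x'\in\Delta^E,\ t\in[0,1].\tag{4.2}$$

Fix $\omega\in\mathbb S^m$. The concave function $x\mapsto\sigma_{C^E_x}(\omega)$ has an affine majorant $h$ that agrees with it at $0$. The face $\{(x,z)\in C^E\mid\langle\omega,z\rangle=h(x)\}$ contains a point over $0$. By (ii) it meets each of $E,K_1,\dots,K_j$, so its projection contains $\Delta^E$. Thus $\sigma_{C^E_x}(\omega)=h(x)$ on $\Delta^E$, which proves (4.2).

Let $W'\subset W$ be a Borel set such that $F(\omega)$ meets $E$ for all $\omega\in W'$. By (i), each $\omega\in W'$ exposes the same single point of $C_x$ and of $C^E_x$ when $x\in B$. By (2.3),
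$$S(C_x;W')=S(C^E_x;W')\quad\text{for }x\in B.\tag{4.3}$$
The choice $E=K_0$ is allowed for every $W'$. Together with (4.2), it shows that $x\mapsto S(C_x;W')$ is a polynomial near $0$. We can therefore define
$$\ell(x;W'):=S(C_0;W')+\frac1m\,\frac{d}{dt}\Big|_{t=0}S(C_{tx};W'),\qquad x\in\mathbb R^j.$$
This quantity is affine in $x$ and additive in $W'$. For $E$ and $W'$ as in (4.3), multilinearity and (4.2) give
$$\ell(x;W')=S(C^E_x,C^E_0,\dots,C^E_0;W')\quad\text{for }x\in\Delta^E.\tag{4.4}$$
In particular, $\ell(\cdot;W')$ is nonnegative on $B$, so its Lipschitz constant is at most $\ell(0;W')$.

*Step 3: The equality $S(C_0;W)=0$.* Let $\varepsilon>0$ be small. Cover $K_0$ by finitely many nonempty compact sets $E_l\subset K_0$ whose diameters $\delta_l$ have sum at most $\varepsilon$. Partition $W$ into Borel sets $W_l$ such that $F(\omega)$ meets $E_l$ for $\omega\in W_l$. Choose $c_l\in E_l$ and put $x_l:=p(c_l)/(1+\delta_l)$.

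For each $a_0\in E_l$ we have $p(c_l)\in p(a_0)+\delta_lB$. Thus $x_l$ is a convex combination of $p(a_0)$ and a point of $B$, which shows that $x_l\in\Delta^{E_l}$.

A point of $C^{E_l}$ over $x_l$ has the form $(1-t)a+ta'$, where $a\in\operatorname{co}E_l$ and $a'\in\operatorname{co}(K_1\cup\dots\cup K_j)$. Since $|p(a')-p(a)|\ge1$, we get
$$t\le|x_l-p(a)|\le(1+|p(c_l)|)\,\delta_l.$$
Hence $C^{E_l}_{x_l}$ has diameter $O(\delta_l)$. By (4.4) and the monotonicity of the total mass, $\ell(x_l;W_l)\le c\,\delta_l$, where $c$ is independent of the covering.

For small $\varepsilon$ we have $|v_0-x_l|\le1/2$, and so
$$\ell(v_0;W_l)\le c\,\delta_l+\tfrac12\ell(0;W_l).$$
Summing over $l$ and letting $\varepsilon\to0$ gives $\ell(v_0;W)\le\frac12\ell(0;W)$. The same argument applies to every $v_i$. Averaging over $i$ yields $\ell(0;W)\le\frac12\ell(0;W)$, that is, $S(C_0;W)=0$.

*Step 4: Passage to all sections.* Fix $x\in\mathbb R^j$ such that $W_x:=\{\omega\in W\mid x\in p(F(\omega))\}$ is nonempty. Choose $t>0$ with $-tx\in B$. The set $C':=(tC_x+C_{-tx})/(1+t)$ lies in $C_0$, and each $\omega\in W_x$ exposes the same single point of both sets. Therefore
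$$\Big(\frac t{1+t}\Big)^mS(C_x;W_x)\le S(C';W_x)=S(C_0;W_x)=0.$$
By (2.3), every fiber of $p$ meets $\bigcup\mathcal F$ in an $\mathcal H^m$-null set.

The set $\bigcup\mathcal F$ is analytic, hence measurable. At almost all of its points, the boundary of $C$ has a unique normal direction $(\xi,\omega)$, and $\omega\ne0$. The restriction of $p$ to the boundary has positive Jacobian at these points. The coarea formula now gives $\mathcal H^{n-1}(\bigcup\mathcal F)=0$. $\square$

## 5. Separation, Calculus and Duality under Generic Rotations

Fix a convex body $Q\subset\mathbb R^n$, a continuous linear mapping $A\colon X\to\mathbb R^n$, and a nonempty convex set $\Omega\subset X$. We call a rotation $U$ *exceptional* if $(A^{-1}(UQ+b),\Omega)$ does not obey the polyhedral calculus for at least one $b\in\mathbb R^n$. Let $\mathcal E$ be the set of exceptional rotations.

**Theorem 5.1 (polyhedral calculus with infinitely many inequalities).** *Let $Q$ be described by a compact set $K$, and let $k:=\dim A(\Omega)$.*

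(a) *If $k=0$ or $k=n$, then $\mathcal E=\emptyset$.*

(b) *If $1\le k\le n-1$, then*
$$\dim_H\mathcal E\le\nu-1+k\dim_PK.$$
*In particular, $\mathcal E$ has measure zero when $\dim_PK<1/k$.*

(c) *If $k=n-1$ and $\mathcal H^1(K)=0$, then $\mathcal E$ has measure zero.*

**Proof.** Let $L$ be the subspace parallel to $\operatorname{aff}(A(\Omega))$. By Proposition 3.2, the set $\mathcal E$ is contained in
$$\mathcal T:=\{U\in O(n)\mid U^{-1}L\text{ is tangential to }Q\}.$$
We prove the assertions for $\mathcal T$. Neither $\{0\}$ nor $\mathbb R^n$ is tangential, which gives (a).

(b) Let $J$ be the set of nonzero convex combinations of $k$ elements of $K$. It is contained in a Lipschitz image of the product of $K^k$ and a $(k-1)$-simplex. Hence
$$\dim_PJ\le k\dim_PK+k-1.$$

Suppose that a $k$-dimensional subspace $L'$ is tangential to $Q$ at $y$, and take $0\ne v\in L'\cap T(y;Q)$. Separating $y+L'$ from $\operatorname{int}(Q)$ and using (2.2), we find $a_i\in K(y)$ and $\lambda_i>0$ with $\sum_i\lambda_ia_i\perp L'$. Since $\langle a_i,v\rangle\le0$ for all $i$, these numbers all vanish.

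The vectors $\pi_{L'}a_i$ thus lie in the $(k-1)$-dimensional space $L'\cap v^\perp$, and their convex hull contains $0$. By Carathéodory's theorem, a convex combination $u$ of at most $k$ of the $a_i$ is orthogonal to $L'$. It is nonzero, because $\langle a_i,y-y_0\rangle>0$ for any $y_0\in\operatorname{int}(Q)$. So $u\in J$.

The set $\{(u,U)\mid u\ne0,\ Uu\perp L\}$ is a smooth bundle over $\mathbb R^n\setminus\{0\}$ with fibers of dimension $\nu-k$. We have shown that $\mathcal T$ lies in the projection to $O(n)$ of its part over $J$. Therefore $\dim_H\mathcal T\le\dim_PJ+\nu-k$, as required.

(c) We may assume that $0\in\operatorname{int}(Q)$. The polar body $Q^\circ$ is the convex hull of the compact $\mathcal H^1$-null set $\{a/\sigma_Q(a)\mid a\in K\}$.

Suppose that the hyperplane $u^\perp$ is tangential to $Q$ at $y$. Changing the sign of $u$ if necessary, we have $u\in N(y;Q)$. Since $u$ is orthogonal to a nonzero tangent vector, it is not interior to $N(y;Q)$. This cone is generated by the exposed face $\{a\in Q^\circ\mid\langle a,y\rangle=1\}$.

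Hence $u/\sigma_Q(u)$ lies either in an exposed face of $Q^\circ$ of dimension at most $n-2$, or in the relative boundary of one of its countably many facets. By Theorem 4.1, such unit vectors $u$ form a null subset of the sphere. Thus $\mathcal T$ has measure zero. $\square$

**Corollary 5.2.** *Let $n\ge3$, and let the convex body $Q$ be described by a compact set $K$ with $\dim_PK<1/(n-2)$. Then for each $X$, $A$ and $\Omega$, almost every rotation $U$ is such that $(A^{-1}(UQ+b),\Omega)$ obeys the polyhedral calculus for all $b\in\mathbb R^n$.*

**Proof.** Apply Theorem 5.1, noting that $\dim_PK<1$ implies $\mathcal H^1(K)=0$. $\square$

A body covered by these results need not contain any segment in its boundary.

**Proposition 5.3 (strictly convex bodies).**

(a) *Let $(c_i)_{i\ge1}$ be dense in $\mathbb S^{n-1}$. Then*
$$Q:=\Big\{y\ \Big|\ \sum_{i\ge1}2^{-i}|\langle c_i,y\rangle|\le1\Big\}$$
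*is a strictly convex body described by a compact set of packing dimension zero. Hence $\dim_H\mathcal E\le\nu-1$ for all $X$, $A$ and $\Omega$.*

(b) *Let $Q$ be any strictly convex body, let $1\le\dim L\le n-1$, and let $A$ and $\Omega$ be as in Proposition 3.3. Then $\dim_H\mathcal E\ge\nu-1$.*

**Proof.** (a) The sum defines a norm. If $y$ and $y'$ are linearly independent, then $\langle c_i,y\rangle$ and $\langle c_i,y'\rangle$ have opposite signs for some $i$. This gives strict convexity.

The vectors $\sum_i2^{-i}\operatorname{sign}(\langle c_i,y\rangle)\,c_i$ with $y\ne0$ have dual norm one, and their closure $K$ describes $Q$. The first $m$ signs take $O(m^n)$ joint values as $y$ varies. So $K$ is covered by $O(m^n)$ balls of radius $2^{-m}$ and has box dimension zero.

(b) Put $k:=\dim L$, and let $L_1$ be any subspace of dimension $k-1$. The projection of $Q$ onto $L_1^\perp$ has a boundary point with a unique unit normal $u$. The point $y\in Q$ exposed by $u$ then satisfies $N(y;Q)\cap L_1^\perp=\mathbb R_+u$.

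We claim that every $k$-dimensional subspace $L_2$ with $L_1\subset L_2\subset u^\perp$ grazes $Q$ at $y$. Clearly $(y+L_2)\cap Q=\{y\}$. If $L_2\cap T(y;Q)=\{0\}$, then $\pi_{L_2}N(y;Q)=L_2$ by polarity. Some normal at $y$ is then orthogonal to $L_1$ but not to $L_2$, which is impossible.

Now let $e_1,\dots,e_k$ be an orthonormal basis of $L$, and consider the mapping $U\mapsto(U^{-1}e_1,\dots,U^{-1}e_{k-1})$ onto the manifold of orthonormal $(k-1)$-frames. For each frame, let $L_1$ be its span and choose $u$ as above. The condition $U^{-1}e_k\perp u$ defines a hypersurface in the fiber, and this hypersurface lies in $\mathcal E$ by Proposition 3.3. The slicing inequality completes the proof. $\square$

## 6. Sharpness of the Dimension Bounds

In the construction below we assume that $1\le k\le n-2$. It starts from the classical device of distributing the digits of a number among several small sets; cf. [6, Chapter 7]. We add a coordinate that records all the digits at much finer scales. This coordinate costs no dimension, and it lets us prescribe which inequalities are active together.

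For each $r\ge2$, fix an integer $m_r$ with $0\le m_r\le2r$ and an index $\iota(r)\in\{1,\dots,k\}$. Let $\mathcal D$ be the compact space of integer sequences $d=(d_r)_{r\ge2}$ with $|d_r|\le m_r+1$. Call $d$ *inner* if $|d_r|\le m_r$ for all $r$. For $i=1,\dots,k$ define
$$t_i(d):=\sum_{\iota(r)=i}\frac{d_r}{r!},\qquad g(d):=\sum_{r\ge2}4^{-r^2}d_r,\qquad a_i(d):=e_i+t_i(d)\,e_{k+1}+g(d)\,e_{k+2},$$
where $e_1,\dots,e_n$ is the standard basis. We have $|t_i|\le6$ and $|g|\le1$. The function $g$ is injective, since $\sum_{q>r}6q\,4^{-q^2}<4^{-r^2}$.

Let $K_M$ be the compact set of all vectors $a_i(d)$. It describes
$$M:=\{y\in\mathbb R^n\mid\langle a_i(d),y\rangle\le g(d)^2\ \text{ for all }i\text{ and all }d\in\mathcal D\},$$
which has the interior point $-(e_1+\dots+e_k)$. The points
$$y(d):=2g(d)\,e_{k+2}-g(d)^2(e_1+\dots+e_k)$$
satisfy
$$g(d')^2-\langle a_i(d'),y(d)\rangle=(g(d')-g(d))^2.\tag{6.1}$$
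Thus $y(d)\in M$, and the normals active at $y(d)$ are exactly $a_1(d),\dots,a_k(d)$.

**Lemma 6.1.** (a) *If $s>0$, $m_r=O(r^{ks})$, and $\iota(r)\equiv r\pmod k$, then $\dim_PK_M\le s$.*

(b) *If $k\ge2$ and $\iota(r)\equiv l\pmod k$ whenever $l!\le r<(l+1)!$, then $\dim_HK_M=0$.*

**Proof.** Fixing the digits up to place $r$ covers $g(\mathcal D)$ by $\exp(O(r\log r))$ intervals of length $4^{-r^2}$. So $g(\mathcal D)$ has upper box dimension zero. In the same way, $t_i(\mathcal D)$ is covered by
$$N_{i,r}:=\prod_{q\le r,\ \iota(q)=i}(2m_q+3)$$
intervals of length $12/r!$. Recall that $\log r!\sim\log(r+1)!\sim r\log r$.

In case (a) we have $\log N_{i,r}\le(s+o(1))\,r\log r$, so $t_i(\mathcal D)\times g(\mathcal D)$ has upper box dimension at most $s$. In case (b) we have $\log N_{i,r}=o(r\log r)$ along $r=(l+1)!-1$ with $l\not\equiv i\pmod k$. The same product then has lower box dimension zero, and hence Hausdorff dimension zero. $\square$

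Next we determine subspaces that graze $M$. Put
$$w:=(e_1+\dots+e_k)/\sqrt k,\qquad L_0:=\operatorname{span}\{e_1,\dots,e_{k+1}\}\cap w^\perp.$$
If $L$ is a $k$-dimensional subspace close to $L_0$, then $L\cap L_0^\perp=\{0\}$. Consequently, for each $\gamma\in\mathbb R$ the flat $\sqrt k\,w+k\gamma e_{k+2}+L_0$ contains exactly one vector orthogonal to $L$. Write it as
$$\sum_{i=1}^k\lambda_i(\gamma)\,e_i+\tau(\gamma)\,e_{k+1}+k\gamma\,e_{k+2},\qquad\text{where }\sum_{i=1}^k\lambda_i(\gamma)=k.\tag{6.2}$$
The functions $\lambda_i$ and $\tau$ are affine in $\gamma$ and smooth in $L$. For $L=L_0$ we have $\lambda_i\equiv1$ and $\tau\equiv0$. Define
$$\Psi_L(t,\gamma):=\sum_{i=1}^k\lambda_i(\gamma)\,t_i-\tau(\gamma),\qquad\psi_L(d):=\Psi_L(t(d),g(d)).$$

Fix an open neighborhood $\mathcal U$ of $L_0$ on which this construction is valid and
$$|\lambda_i(\gamma)-1|\le\tfrac14,\qquad|\partial\Psi_L/\partial\gamma|\le\tfrac14,\qquad|\Psi_L(0,0)|\le1$$
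whenever $|t_i|\le6$ and $|\gamma|\le1$. Since $4^{-r^2}\le1/r!$, the mean value theorem gives the following estimate for $L\in\mathcal U$. If $d'$ is obtained from $d$ by raising $d_r$ by one, then
$$\frac1{2\,r!}\le\psi_L(d')-\psi_L(d)\le\frac3{2\,r!}.\tag{6.3}$$

**Lemma 6.2.** *Let $L\in\mathcal U$. If $\psi_L(d)=0$ for an inner sequence $d$, then $L$ grazes $M$ at $y(d)$. If $m_r=2r$ for all $r$, then such a sequence exists.*

**Proof.** If $\psi_L(d)=0$, then $\sum_i\lambda_i(g(d))\,a_i(d)$ is the vector (6.2) with $\gamma=g(d)$, so it is orthogonal to $L$. The $k$ functionals $a_i(d)$ are therefore linearly dependent on $L$ and vanish at some nonzero $v\in L$. By (2.2), we have $v\in T(y(d);M)$.

Now let $z\in L$ and $y(d)+z\in M$. The numbers $\langle a_i(d),z\rangle$ are nonpositive and have a vanishing positive combination, so they are all zero. Since $d$ is inner, we can change $d_r$ by $\pm1$ to obtain $d'\in\mathcal D$. The inequality with normal $a_{\iota(r)}(d')$, together with (6.1), gives
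$$\Big|\frac{z_{k+1}}{r!}+4^{-r^2}z_{k+2}\Big|\le4^{-2r^2}\quad\text{for all }r\ge2.$$
Letting $r\to\infty$ yields first $z_{k+1}=0$ and then $z_{k+2}=0$. Hence also $z_1=\dots=z_k=0$, so $z\in L\cap L_0^\perp=\{0\}$. This proves that $L$ grazes $M$.

For the second assertion, choose the digits successively, keeping those not yet chosen equal to zero. Suppose that $|\psi_L|\le1/(r-1)!$ before $d_r$ is chosen, as is true for $r=2$. By (6.3), the value of $\psi_L$ is nonpositive for $d_r=-2r$ and nonnegative for $d_r=2r$. Again by (6.3), some choice in this range gives $|\psi_L|\le1/r!$. The resulting sequence is inner, and $\psi_L(d)=0$ by continuity. $\square$

To reach every subspace, we will attach many copies of $M$ to a polytope. The next lemma places them.

**Lemma 6.3.** *Let $c\ge1$ and $0<\eta\le1$. For every sufficiently small $\varepsilon>0$ there are finitely many rotations $V_l$ such that the points $V_lw$ have mutual distances at least $2c\varepsilon$, and each $k$-dimensional subspace $L$ satisfies, for some $l$,*
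$$\|\pi_L-\pi_{V_lL_0}\|\le\eta\quad\text{and}\quad|\pi_LV_lw|\le\eta\varepsilon.\tag{6.4}$$

**Proof.** Take a Poisson point process on $O(n)$ whose intensity is $\varepsilon^{1-n}$ times Haar measure. Retain a point $V$ if no other point $V'$ satisfies $|V'w-Vw|<2c\varepsilon$.

Fix $L$ and a unit vector $u\perp L$. Consider the event that exactly one point $V$ satisfies $|Vw-u|\le3c\varepsilon$, and that this point also satisfies
$$|Vw-u|\le\eta\varepsilon/2,\qquad\|\pi_L-\pi_{VL_0}\|\le\eta/2.\tag{6.5}$$
Such a point is retained. The event has probability $\mu_1e^{-\mu_0}$, where $\mu_0$ and $\mu_1$ are the expected numbers of points satisfying the first condition and (6.5), respectively.

These numbers do not depend on $(u,L)$, because a rotation carries this pair to $(w,L_0)$. Since $V\mapsto Vw$ is a submersion onto $\mathbb S^{n-1}$, both stay between positive constants as $\varepsilon\to0$. So the probability is at least some $q>0$ independent of $\varepsilon$.

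As $\dim L^\perp\ge2$, there are at least $1/(7c\varepsilon)$ unit vectors in $L^\perp$ with mutual distances greater than $6c\varepsilon$. The corresponding events are independent. The probability that none occurs is thus at most $(1-q)^{1/(7c\varepsilon)}$.

In the metric $\|\pi_L-\pi_{L'}\|$, the $k$-dimensional subspaces have an $\eta\varepsilon/2$-net of cardinality $O(\varepsilon^{-k(n-k)})$. For small $\varepsilon$, with positive probability one of the events occurs for every member of this net. The retained points then satisfy (6.4) for every $L$. $\square$

**Theorem 6.4 (sharpness of the thresholds).** *Let $A\colon X\to\mathbb R^n$ be linear, continuous and onto, and let $\Omega$ be the preimage under $A$ of the closed unit ball of a $k$-dimensional subspace. In each case below there is a convex body $Q$, described by a compact set $K$, with the stated properties.*

(a) *If $1\le k\le n-2$, then $\dim_PK=1/k$ and $\mathcal E=O(n)$.*

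(b) *If $2\le k\le n-2$, then $\dim_HK=0$ and $\mathcal E=O(n)$.*

(c) *If $1\le k\le n-2$ and $0<s<1/k$, then $\dim_PK=s$ and $\dim_H\mathcal E=\nu-1+ks$.*

(d) *If $k=n-1$, then $\mathcal H^1(K)<\infty$ and $\mathcal E$ has full measure.*

*In cases* (a) *and* (b), *every $k$-dimensional subspace grazes $Q$. Thus for every rotation, each of* (S), (N), (D) *fails at some translation.*

**Proof.** By Proposition 3.3, it suffices to produce enough grazing subspaces. The lower bounds on $\dim_PK$, and the upper bound on $\dim_H\mathcal E$ in (c), then follow from Theorem 5.1(b).

(a), (b) Take $m_r=2r$, and choose $\iota$ as in the corresponding part of Lemma 6.1. Every member of $\mathcal U$ grazes $M$ at a point of the compact set $y(\mathcal D)$.

For $0<\varepsilon<1$, let $\Lambda_\varepsilon$ be the linear mapping that fixes $w$ and multiplies $w^\perp$ by $\varepsilon$. The set $\Lambda_\varepsilon^{-1}M$ is described by $\Lambda_\varepsilon K_M$. Since $\langle a,w\rangle=1/\sqrt k$ on $K_M$, there is $c\ge1$, independent of $\varepsilon$, such that the normalized elements of $\Lambda_\varepsilon K_M$ are at distance less than $c\varepsilon$ from $w$.

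If $|\pi_Lw|\le\eta\varepsilon$, then $|\varepsilon^{-1}\Lambda_\varepsilon z-z|\le\eta|z|$ for all $z\in L$. We can therefore fix $\eta\in(0,1]$, independent of $\varepsilon$, such that this condition together with $\|\pi_L-\pi_{L_0}\|\le\eta$ implies $\Lambda_\varepsilon L\in\mathcal U$. Apply Lemma 6.3 with these $c$ and $\eta$ and a small $\varepsilon$. Then every $k$-dimensional subspace grazes one of the sets $M_l:=V_l\Lambda_\varepsilon^{-1}M$ at a point of $Y_l:=V_l\Lambda_\varepsilon^{-1}y(\mathcal D)$.

Extend the points $w_l:=V_lw$ to a maximal $2c\varepsilon$-separated subset of the sphere, and let $Q_0$ be its convex hull. For small $\varepsilon$ this is a polytope with nonempty interior. A unit vector at distance less than $c\varepsilon$ from $w_l$ is strictly closer to $w_l$ than to any other vertex. Hence the compact set $K_l:=V_l\Lambda_\varepsilon K_M$, which describes $M_l$, lies in the interior of $N(w_l;Q_0)$. It follows that for some $\theta>0$,
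$$\langle a,y-w_l\rangle\le-\theta\,|y-w_l|\quad\text{for all }l,\ a\in K_l,\ y\in Q_0.\tag{6.6}$$

Translate each pair $(M_l,Y_l)$ so that $Y_l\subset\operatorname{int}(T(w_l;Q_0))$, and put
$$Q:=Q_0\cap\bigcap_l\,(w_l+\kappa M_l)$$
with $\kappa>0$ small. Then $w_l+\kappa Y_l\subset\operatorname{int}(Q_0)$. The right-hand sides in the description of $M_l$ are bounded, so (6.6) shows that $Q_0\setminus(w_l+\kappa M_l)$ lies within distance $O(\kappa)$ of $w_l$.

For small $\kappa$, the set $Q$ therefore coincides with $w_l+\kappa M_l$ near each point of $w_l+\kappa Y_l$. Thus $Q$ is a convex body grazed by every $k$-dimensional subspace. It is described by the union of the sets $K_l$ and the finitely many facet normals of $Q_0$. Lemma 6.1 gives the required upper bounds on the dimension.

(c) Take $\iota(r)\equiv r\pmod k$. Put $m_r=0$ for $r<r_0$ and $m_r=\lfloor r^{ks}\rfloor$ for $r\ge r_0$, with $r_0$ large. Let $Q$ be the intersection of $M$ with a cube containing $y(\mathcal D)$ in its interior. By Lemma 6.1, it is described by a set of packing dimension at most $s$.

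Let $L\in\mathcal U$, and let two inner sequences $d,d'$ first differ at place $r\ge r_0$. Since $ks<1$, estimate (6.3) gives, for large $r_0$,
$$|\psi_L(d)-\psi_L(d')|\ge\frac1{2\,r!}-\sum_{q>r}\frac{3m_q}{q!}\ge\frac1{4\,r!}.$$
Consider the image under $\psi_L$ of the uniform product measure on the inner sequences. An interval of length less than $1/(4\,r!)$ receives mass at most
$$\prod_{q\le r}(2m_q+1)^{-1}=O\big((r!)^{-ks}\big).$$
As $\log(r+1)!\sim\log r!$, the mass distribution principle shows that $\Sigma_L:=\{\psi_L(d)\mid d\text{ inner}\}$ has Hausdorff dimension at least $ks$.

Let $L^\zeta$ be the subspace whose orthogonal complement is the image of $L^\perp$ under the shear
$$u\mapsto u+\frac\zeta k(u_1+\dots+u_k)\,e_{k+1}.$$
By (6.2), we have $\Psi_{L^\zeta}=\Psi_L-\zeta$. So $L\mapsto L^\zeta$ is a smooth flow with nonzero velocity near $L_0$.

If $r_0$ is large and $L$ is close to $L_0$, all elements of $\Sigma_L$ are so small that $L^\zeta\in\mathcal U$ for $\zeta\in\Sigma_L$. These subspaces graze $Q$ by Lemma 6.2. Applying the slicing inequality along the flow lines, we see that the grazing subspaces have Hausdorff dimension at least $k(n-k)-1+ks$. Since $O(n)$ is a smooth bundle over the Grassmannian, a second application gives $\dim_H\mathcal E\ge\nu-1+ks$.

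(d) Let $Q$ be the product of the unit disc and $[-1,1]^{n-2}$. It is described by a circle and finitely many points. A vector $u$ with no zero coordinate exposes a single point of $Q$, and the direction tangent to the circle at that point lies in $u^\perp$. Hence $u^\perp$ grazes $Q$ for almost every $u$. $\square$

Taking $k=n-2$ in part (a) shows that the strict inequality $\dim_PK<1/(n-2)$ in Corollary 5.2 cannot be relaxed, even to a nonstrict one. For $n\ge4$, part (b) shows that no bound on the Hausdorff dimension can replace it.

We finish by restating the thresholds for convex programs with equality constraints,
$$\text{minimize }\varphi(y)\quad\text{subject to }y\in Q,\ Gy=b,\tag{6.7}$$
where $G$ is a $p\times n$ matrix and $\varphi\colon\mathbb R^n\to\mathbb R$ is convex. A *Lagrange multiplier* is a vector $\lambda\in\mathbb R^p$ for which $\min_{y\in Q}\{\varphi(y)+\langle\lambda,Gy-b\rangle\}$ equals the optimal value of (6.7).

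**Corollary 6.5 (multipliers for all right-hand sides).** *Let $Q$ be a convex body described by a compact set $K$. Suppose that either $p=1$ and $\mathcal H^1(K)=0$, or $2\le p\le n-1$ and $\dim_PK<1/(n-p)$. Then for almost every $G$, problem* (6.7) *has a Lagrange multiplier for every $\varphi$ and every $b\in G(Q)$.*

*For $2\le p\le n-1$ there is a body with $\dim_PK=1/(n-p)$ for which no matrix of rank $p$ has this property, even if $\varphi$ is required to be linear.*

**Proof.** The kernel of a standard Gaussian matrix is a uniformly distributed subspace of dimension $k=n-p$. By the proof of Theorem 5.1, it is almost surely not tangential to $Q$. Proposition 3.2 then gives (N) for $Q$ and each flat $G^{-1}(b)$ meeting it. At a solution $y$ of (6.7) we obtain
$$0\in\partial\varphi(y)+N(y;Q)+G^\top\lambda$$
for some $\lambda$, which is a multiplier.

For the second assertion, take the body from Theorem 6.4(a) with $k=n-p$. The subspace $\ker G$ grazes it at some point $y$. Choose $0\ne v\in\ker G\cap T(y;Q)$, and put $b:=Gy$ and $\varphi:=-\langle v,\cdot\rangle$. Then $y$ is the only feasible point. A multiplier would satisfy $v-G^\top\lambda\in N(y;Q)$, and pairing with $v$ would give $|v|^2\le0$. $\square$
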